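\documentclass[12pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem*{theorem}{Theorem}
\newtheorem*{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\begin{document}

\title{Fast interpolation of non-uniformly sampled data by merging intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short, self-contained proof is given of the complexity bounds of Gumerov and Duraiswami for forward and inverse interpolation of band-limited data. In exact arithmetic, the underlying kernel matrix on any $n$ ordered points is applied with entrywise relative error $\delta$ in $O(n\log\delta^{-1})$ operations, which is linear for fixed precision. The proof repeatedly merges two adjacent intervals, and its only analytic tool is the Lagrange remainder formula.
\end{abstract}

\section{Introduction}

The fast Fourier transform (FFT) requires equispaced samples. For other samples, one can interpolate to or from a uniform grid and then use the FFT. The cost of a non-uniform transform is thus governed by the cost of interpolation.

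Dutt \& Rokhlin \cite{DR95} reduced both directions of interpolation to sums with a cotangent kernel, which they evaluated by the Fast Multipole Method (FMM). Gumerov \& Duraiswami \cite{GD} split this kernel using Bernoulli series, and treated its singular part by a multilevel FMM whose analysis they quote. For $N$ points and error $\epsilon$ they obtain $O(N\log N+N\log\epsilon^{-1})$ operations. From measurements of roundoff they also infer a cost $O(N)$ at machine precision.

Short arguments are known for parts of this result. Oversampling \cite{Boyd,DR93} solves the forward problem, but relies on a uniform grid and costs $N\log N$ even at fixed precision. The sweep of \cite{GMR} has a product of two logarithms in its cost, and depends on the distribution of the points. Linear cost for every distribution is known from the adaptive FMM \cite{CK,PD}, where one builds a spatial tree and then counts the interactions between its boxes.

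Here we prove both bounds, in exact arithmetic, by induction on a list of intervals. If the two adjacent intervals with the shortest span are merged, the result is automatically well separated from all but a bounded number of the others. This observation replaces the geometry and the counting of the adaptive FMM, and we have not found it used in this way before. The other ingredients are known. Polynomial interpolation in place of multipole expansions, and logarithmic sums for the Lagrange weights, appear in \cite{DGR,DR95}. The exactness of nested interpolation underlies $\mathcal H^2$-matrices \cite{HB}. The pattern of coarsening, interpolating and correcting locally is that of multilevel summation \cite{BL}.

\section{Formulation \& Solution}

Let $N\ge2$ and $f(x)=\sum_{m=0}^{N-1}c_me^{imx}$. We are given $f_k=f(x_k)$ at $N$ distinct \emph{sources} $x_k\in[0,2\pi)$, and seek $g_j=f(y_j)$ at $M$ \emph{targets} $y_j\in[0,2\pi)$. Repeated targets, and targets equal to a source, need no extra work, so we take all the points distinct. The solution is a linear map
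\[
g_j=\sum_{k=0}^{N-1}K_{jk}f_k .
\]
In the \emph{forward} problem the sources are equispaced, $x_k=2\pi k/N$, and a geometric sum gives \cite{DR95,GD}
\begin{equation}\label{forward}
K_{jk}=\frac{e^{iNy_j}-1}{N}\,G(y_j-x_k),\qquad G(x)=\frac1{e^{ix}-1}.
\end{equation}
In the \emph{inverse} problem the targets are equispaced and the sources are not.

Arithmetic operations, comparisons and elementary functions are exact and have unit cost. A matrix $H$ is \emph{applied with accuracy} $\delta$ if the algorithm multiplies by a matrix $\widetilde H$ with $|\widetilde H_{jk}-H_{jk}|\le\delta|H_{jk}|$ for all $j,k$.

\begin{theorem}
Let $0<\delta,\epsilon\le1/2$. In (a) and (b) the sources and the targets are arbitrary, and each set is listed in increasing order.
\begin{enumerate}
\item[(a)] The matrix $\{G(y_j-x_k)\}$ can be applied with accuracy $\delta$ in $O((N+M)\log\delta^{-1})$ operations.
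\item[(b)] So can $K$. Unless the sources are equispaced, this is preceded by a precomputation of cost $O((N+M)\log(N/\delta))$ that does not involve the data $f_k$.
\item[(c)] Suppose $|f_k|\le1$ and each $x_k$ is within $\pi/(2N)$ of $2\pi k/N$ on the circle. Then for arbitrary targets, in any order, all $g_j$ can be found with absolute error at most $\epsilon$ in a total of $O((N+M)(\log N+\log\epsilon^{-1}))$ operations.
\end{enumerate}
The implied constants are absolute.
\end{theorem}

We first pass from the circle to the line by the classical half-angle substitution. Choose $\theta$ so that all the points lie in $(\theta-\pi,\theta+\pi)$, and put $t=\tan\frac{x-\theta}2$. This preserves order, and $e^{i(x-\theta)}=(1+it)/(1-it)$. If $t_k$ and $s_j$ are the images of $x_k$ and $y_j$, then
\begin{equation}\label{cauchy}
G(y_j-x_k)=\frac{(1-is_j)(1+it_k)}{2i\,(s_j-t_k)} .
\end{equation}
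Also $(1-it)^{N-1}f(x)$ is a polynomial in $t$ of degree less than $N$, so Lagrange's formula gives
\begin{equation}\label{weights}
K_{jk}=\frac{w(s_j)}{w(t_k)}\,\frac1{s_j-t_k},\qquad
w(v)=(1-iv)^{1-N}\prod_{l:\,t_l\ne v}(v-t_l).
\end{equation}
Scaling rows and columns does not change entrywise relative errors. It therefore suffices to sum the kernel $1/v$, and the kernel $\ln|v|$ for the weights $w$.

\begin{proposition}
Let $\kappa(v)=1/v$ and $\sigma=1$, or let $\kappa(v)=\ln|v|$ and $\sigma=0$. Given $n$ distinct real points in increasing order and an integer $p\ge1$, one can multiply a vector in $O(np)$ operations by a matrix $\widetilde\kappa$, indexed by the points and zero on the diagonal, such that
\begin{equation}\label{goal}
|\widetilde\kappa_{st}-\kappa(s-t)|\le5\cdot4^{-p}\,|s-t|^{-\sigma}\qquad(s\ne t).
\end{equation}
\end{proposition}

The next four subsections prove this. If $n<p$ we sum directly. Otherwise we append fewer than $p$ points of weight zero, so that $n=bp$ for an integer $b$.

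\subsection{Space Partitioning}

A \emph{block} is a closed interval together with $p$ distinct \emph{nodes} in it. Cut the input points into $b$ consecutive groups of $p$. The \emph{initial} blocks are the convex hulls of the groups, with the input points as nodes. To \emph{merge} two adjacent blocks is to replace them by their convex hull, with any $p$ distinct nodes in it, for example its Chebyshev points.

Two blocks of a list are \emph{far} if at least eight blocks lie between them. Otherwise they are \emph{near}, and in particular a block is near itself. A block is \emph{isolated} if its length is at most a quarter of its distance from every block far from it.

\begin{lemma}\label{merge}
In $O(b)$ operations one can find $b-1$ successive merges such that each block created by a merge is isolated in every list in which it occurs.
\end{lemma}

\begin{proof}
Call an adjacent pair \emph{good} if merging it creates an isolated block. The pair with the shortest hull $J$ is good. Indeed, any eight consecutive blocks form four adjacent pairs, whose hulls are disjoint and each at least as long as $J$. Moreover, an isolated block stays isolated when two others are merged, since a block far from it afterwards is an old far block or the hull of two old far blocks. So any sequence of good merges will do.

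To find one, move a pointer $i$ along the linked list $A_1,A_2,\dots$, starting at $i=1$. Whether $(A_i,A_{i+1})$ is good depends only on these two blocks and on $A_{i-9}$, $A_{i+10}$, if present. If the pair is not good, increase $i$ by one. If it is, merge it and replace $i$ by $\max(1,i-10)$. No good pair is ever left behind the pointer, so the scan continues until one block remains. It takes at most $10b$ steps back, hence at most $11b$ steps forward.
\end{proof}

\subsection{Kernel Interpolation}

For each list in this sequence we define a matrix $T$, indexed by its nodes, that accounts for the interactions of far blocks. For the last list $T=0$. For an earlier list, let $T'$ be the matrix of the next list, and let $A'$ denote the block of the next list that contains $A$. Put
\begin{equation}\label{rec}
T=P\,T'P^{\mathsf T}+E .
\end{equation}
Here $P$ takes values at the nodes of $A'$, interpolates them by a polynomial of degree less than $p$, and evaluates it at the nodes of $A$. For nodes $s$ of $A$ and $t$ of $B$, the entry $E_{st}$ is $\kappa(s-t)$ if $A,B$ are far and $A',B'$ are near, and is zero otherwise.

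For far blocks $A,B$, let $\kappa_{AB}(s,t)$ be the polynomial of degree less than $p$ in each variable that interpolates $\kappa(s-t)$ at the nodes of $A$ and $B$.

\begin{lemma}\label{exact}
Let $s,t$ be nodes of blocks $A,B$ of a list. If $A,B$ are near, then $T_{st}=0$. If they are far, then $T_{st}=\kappa_{A^*B^*}(s,t)$, where $A^*\supseteq A$ and $B^*\supseteq B$ are far blocks of the same or a later list, independent of $s$ and $t$.
\end{lemma}

\begin{proof}
We use induction backwards from the last list. If $A,B$ are near, so are $A',B'$, and both terms of (\ref{rec}) vanish at $(s,t)$. If $A,B$ are far and $A',B'$ are near, only $E$ contributes, and we take $A^*=A$, $B^*=B$. If $A',B'$ are far, then $E_{st}=0$, and the part of $T'$ belonging to $A',B'$ consists of values of one polynomial $\kappa_{A^*B^*}$. Interpolation reproduces this polynomial exactly.
\end{proof}

We define $\widetilde\kappa$ as the matrix $T$ of the initial list, plus the exact entries $\kappa(s-t)$, $s\ne t$, for all near initial blocks.

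\subsection{Truncation Errors}

By Lemma \ref{exact}, each entry of $\widetilde\kappa$ is either exact or the value of a single interpolant. Errors do not accumulate over the merges, and (\ref{goal}) follows from the next estimate.

\begin{lemma}\label{error}
If $A,B$ are far blocks of one of the lists, and $s\in A$, $t\in B$ are input points, then $|\kappa(s-t)-\kappa_{AB}(s,t)|\le5\cdot4^{-p}|s-t|^{-\sigma}$.
\end{lemma}

\begin{proof}
Put $X=\{s\}$ if $A$ is initial, and $X=A$ otherwise. Define $Y$ from $t$ and $B$ in the same way, and let $d$ be the distance between $X$ and $Y$. By Lemma \ref{merge}, both have length at most $d/4$.

Let $R_1\varphi$ be the difference between a smooth real function $\varphi$ and its interpolant at the nodes of $A$. Then
\[
|R_1\varphi(s)|\le\frac{(d/4)^p}{p!}\,\max_X|\varphi^{(p)}| .
\]
If $A$ is initial, this holds because $s$ is a node. Otherwise it is the Lagrange remainder formula. The same bound holds for the remainder $R_2$ in the second variable, which commutes with differentiation in the first. Now
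\[
\kappa-\kappa_{AB}=R_1\kappa+R_2\kappa-R_1R_2\kappa ,
\]
and on $X\times Y$ every partial derivative of $\kappa(s-t)$ of order $r\ge1$ is at most $r!\,d^{-r-\sigma}$ in modulus. The error is therefore at most
\[
\left(2\cdot4^{-p}+\binom{2p}{p}16^{-p}\right)d^{-\sigma}\le3\cdot4^{-p}d^{-\sigma}.
\]
Finally, $|s-t|\le3d/2$.
\end{proof}

\subsection{Complexity}

Each step of (\ref{rec}) costs $O(p^2)$ when the vectors are updated in place. The matrix $P$ is the identity except for one $2p\times p$ submatrix. If $z_l$ are the new nodes and $\omega(s)=\prod_l(s-z_l)$, its entries are $\omega(s)/((s-z_l)\omega'(z_l))$, or a unit row when $s$ is itself a new node. All of them are found in $O(p^2)$ operations. A pair $A,B$ contributes to $E$ only if exactly eight blocks lie between them and the merged pair is among the ten blocks from $A$ to $B$. There are at most $18$ such ordered pairs, so $E$ has at most $18p^2$ nonzero entries.

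The $b-1$ steps thus cost $O(bp^2)=O(np)$. The near initial blocks add at most $17p$ terms per point. This proves the Proposition.

For part (a) of the Theorem, combine the $t_k$ and $s_j$ into one ordered list, give the targets weight zero, and use (\ref{cauchy}) with $5\cdot4^{-p}\le\delta$. Part (b) for equispaced sources follows from (\ref{forward}).

For other sources we use (\ref{weights}). Apply the Proposition to $\ln|v|$, with weight one at the sources and zero at the targets, and with $5\cdot4^{-p}\le\delta/(8N)$. This gives $\sum_{t_l\ne v}\ln|v-t_l|$ to within $\delta/8$ at every source and target $v$. The sign of the product is read from the ordering, and $(1-iv)^{1-N}$ costs $O(\log N)$. That is the precomputation. Each ratio $w(s_j)/w(t_k)$ is then correct up to a factor between $e^{-\delta/4}$ and $e^{\delta/4}$. Applying $\{1/(s_j-t_k)\}$ with accuracy $\delta/4$ leaves a total relative error of at most $e^{\delta/2}-1\le\delta$. This proves (b).

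\section{Study of the transforms}

\subsection{Error analysis}

For $|f_k|\le1$, part (b) gives an absolute error of at most
\begin{equation}\label{abs}
\delta\Lambda,\qquad \Lambda=\max_j\sum_k|K_{jk}| ,
\end{equation}
whatever the points. For (c) we need only a polynomial bound on $\Lambda$; sharper bounds of this kind are in \cite{AT}.

Let $h=2\pi/N$, and let $x_q$ be the source nearest to $y_j$ on the circle. By Lagrange's formula in the variable $e^{ix}$,
\[
|K_{jk}|=\frac{\prod_{l\ne k}|e^{iy_j}-e^{ix_l}|}{\prod_{l\ne k}|e^{ix_k}-e^{ix_l}|}
\le\frac{\prod_{l\ne q}|e^{iy_j}-e^{ix_l}|}{\prod_{l\ne k}|e^{ix_k}-e^{ix_l}|}.
\]
On the right, replace each source $x_l$ by $lh$, and $y_j$ by $qh$. The two products then become equal. Each source has moved by at most $h/4$, and $y_j$ by at most $h$. A chord between grid points $m\le N/2$ steps apart has length at least $2mh/\pi$. Hence an original factor of the numerator is at most $1+5\pi/(8m)\le e^{2/m}$ times its replacement. An original factor of the denominator is at least $1-\pi/(4m)\ge e^{-2/m}$ times its replacement. Each $m$ occurs at most twice in each product, so $|K_{jk}|\le(eN)^8$.

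Part (c) now follows from (b) with $\delta=\epsilon/(N(eN)^8)$. Unordered targets are sorted and processed in batches of at most $N$, within the same bound. This covers the forward problem, and the inverse problem for perturbations of up to a quarter of the grid spacing; the tests in \cite{GD} use a tenth. One further FFT connects the uniform samples with the coefficients $c_m$.

\subsection{Speed of Computations}

Take $\delta$ to be the unit roundoff. The approximation then perturbs each entry of $K$ by no more than the relative amount allowed in rounding it to machine precision. By (b), each product costs $O(N+M)$. This proves the linear bound at machine precision, where, as in \cite{GD}, the FFT and the precomputation for the inverse problem are counted separately.

For the forward problem the absolute error then grows very slowly. By (\ref{forward}), $|K_{jk}|\le\min\{1,\pi/(N\rho)\}$, where $\rho$ is the distance from $y_j$ to $x_k$ on the circle. Hence
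\[
\Lambda\le2+\sum_{m\le N/2}\frac1m\le3+\ln N .
\]
For comparison, at a fixed truncation order the error bound of \cite{GD} grows in proportion to the number of boxes.

If the floor function is available, the forward problem keeps its linear cost for unordered targets. Since $|c_m|\le1$, we have $|f'|\le N^2/2$. Rounding the targets down to multiples of $\delta/N^2$ thus changes each $g_j$ by at most $\delta/2$. A radix sort in base $N$ orders the rounded targets in $O(\log\delta^{-1})$ passes of cost $O(N+M)$. The total error is at most $\delta(4+\ln N)$.

\section{Conclusions}

The bounds of \cite{GD} follow from three elementary facts: the shortest merge creates an isolated block, interpolation reproduces polynomials, and the Lagrange remainder is small on an isolated block. The algorithm is of multipole type, but its analysis needs no series for the cotangent, no error bounds for translations, no packing argument and no optimization of a tree depth. The same argument supplies the coefficients of the inverse problem. All results concern operation counts and truncation errors in exact arithmetic. We have not analysed rounding errors or measured running times.

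\end{document}
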